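\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Least Worst-Pair Shrinkage in Distances that a Given Spectrum Permits under Principal Component Analysis (PCA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibraheem bounded the shrinkage of a pair-wise distance under truncated PCA by a reconstruction error, and reported that shrinkages are correlated with the sum of the discarded eigenvalues. I study the converse question: how much shrinkage do the eigenvalues force on the worst pair of points? The results are these: 1). An explicit function of the eigenvalues bounds the largest shrinkage from below. 2). For every spectrum and every number $m$ of retained components, some finite data set attains this bound up to a universal constant. 3). The answer is not a function of the reconstruction error and the total variance. For the eigenvalues $j^{-1-\alpha}$ it exceeds the sum of the discarded ones by a factor of order $(\log m)^{\alpha/2}$, and in general it can exceed the bound given by entropy numbers by a factor of order $\sqrt m$. 4). For the eigenvalues $j^{-1-\alpha}$, no data set in high dimension is nearly optimal for all $m$ at once.
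\end{abstract}

\section{Introduction: A review of shrinkage under PCA}

A data set is a finite list of points of $\R^n$, and $X$ denotes a uniformly random member of the list. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of its covariance matrix, and fix $1\le m<n$. After centering and rotating to an eigenvector basis, each point becomes $x=(y,w)$, where PCA retains $y\in\R^m$ and discards $w\in\R^{n-m}$. We write $X=(Y,W)$ accordingly. The discarded eigenvalues are $\beta_k=\lambda_{m+k}$, with $\beta_k=0$ for $k>n-m$. Their sum $\err=\E|W|^2$ is the mean square reconstruction error. By the optimality of PCA, every linear subspace $V$ satisfies
\begin{equation}\label{ey}
\E\dist(W,V)^2\ \ge \sum_{k>\dim V}\beta_k .
\end{equation}

The quantities studied here are
\[
\delta_m(X)=\max_{x,x'}\big(|x-x'|-|y-y'|\big),\qquad \delta_m^*=\inf_X\delta_m(X).
\]
The maximum is over pairs of data points. The infimum is over all data sets with the given eigenvalues, and over the choice of eigenvectors if $\lambda_m=\lambda_{m+1}$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

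Squaring shows that $\delta_m(X)\le\delta$ holds if and only if
\begin{equation}\label{holder}
|w-w'|^2\le\delta^2+2\delta|y-y'|\quad\text{for all pairs.}
\end{equation}
Put $\eps_0^2=\lambda_1+\dots+\lambda_m$. Averaging (\ref{holder}) over all pairs gives
\begin{equation}\label{avg}
2\err\le\delta^2+2\sqrt2\,\delta\eps_0 .
\end{equation}
In the other direction, Theorem 3 of Ibraheem \cite{ibr}, applied to the reconstructed points, bounds the shrinkage of a pair by $|w|+|w'|$. Using it on the data set $(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_n})$, we arrive at
\begin{equation}\label{easy}
c\min\big(\err/\eps_0,\sqrt{\err}\big)\ \le\ \delta_m^*\ \le\ 2\sqrt{\err}.
\end{equation}
The two sides are far apart precisely when PCA explains most of the variance. My aim is to close this gap for every spectrum.

Inequality (\ref{holder}) says that $w$ is nearly a $\frac12$-H\"older function of $y$. The closest earlier work is therefore that of K\"uhn \cite{kuhn} and of Cobos and K\"uhn \cite{ck}. They bound the eigenvalues of positive definite H\"older kernels by the entropy numbers of the domain, and give examples in which the asymptotic rate is optimal. Stringer et al.\ \cite{str} use a related link between smoothness and PCA spectra. Those results concern decay rates on a fixed domain. Here only the covariance is prescribed and the constants must not depend on the dimension, and we shall see that entropy numbers then give the wrong order. Recent work on lost geometry treats random projections of Gaussian data \cite{sao}, or measures the loss of neighbors under PCA empirically \cite{log}. I know of no earlier determination of $\delta_m^*$.

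The answer is expressed through reverse water-filling \cite{ct} of the retained eigenvalues. For each \emph{level} $\ell=0,1,2,\dots$, put $\eps_\ell=2^{-\ell}\eps_0$, and define $\sigma_\ell\in(0,\sqrt{\lambda_1}]$, $d_\ell$ and $N_\ell$ by
\[
\sum_{j\le m}\min(\lambda_j,\sigma_\ell^2)=\eps_\ell^2,\qquad
d_\ell=\frac{\eps_\ell^2}{\sigma_\ell^2},\qquad
N_\ell=\prod_{j\le m}\max\Big(1,\frac{\sqrt{\lambda_j}}{\sigma_\ell}\Big).
\]
One may think of $N_\ell$ as the number of cells needed to resolve $Y$ to accuracy $\eps_\ell$, and of $d_\ell$ as the dimension seen at that accuracy. Since $d_\ell=\sum_{j\le m}\min(\lambda_j/\sigma_\ell^2,1)$, the $d_\ell$ are non-decreasing and lie in $[1,m]$, and so $\sigma_{\ell+1}\le\sigma_\ell/2$. If $\sigma$ varies continuously, differentiation gives $d\log N/d\log\eps=-\eps^2/\sigma^2$. Hence
\begin{equation}\label{growth}
N_0=1,\qquad 2^{d_\ell}\le N_{\ell+1}/N_\ell\le2^{d_{\ell+1}}.
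\end{equation}
The discarded eigenvalues enter through the tails
\[
\tau_\ell=\sum_{k\ge K_\ell}\beta_k,\qquad K_\ell=\lceil N_\ell\rceil .
\]
Call a non-empty set $I$ of levels \emph{admissible} if
\[
\max_{\ell\in I}d_\ell\le2\min_{\ell\in I}d_\ell\qquad\text{and}\qquad|I|^2\le\min_{\ell\in I}d_\ell .
\]
Every single level is admissible. Finally, define
\begin{equation}\label{Delta}
A_I=\sum_{\ell\in I}\frac{\tau_\ell}{\eps_\ell},\qquad
\eps_I=\min_{\ell\in I}\eps_\ell,\qquad
\Delta=\sup_{I\text{ admissible}}\min\big(A_I,\sqrt{A_I\eps_I}\big).
\end{equation}

\section{Unavoidable versus attainable shrinkage: two theorems and their proofs}

The two theorems of this section together say that
\[
\delta_m^*\asymp\Delta\quad\text{for all $n$, all $m$ and all spectra.}
\]
Besides textbook facts, I use the following extension theorem. Let $0<a\le1$. A map from a subset of one Euclidean space to another that satisfies $|F(y)-F(y')|\le H|y-y'|^a$ extends to the whole space with the same $H$ and $a$. This is due to Kirszbraun \cite{kir} for $a=1$; for $a<1$ see Minty \cite{min}.

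\begin{theorem}
Every data set with eigenvalues $\lambda_1,\dots,\lambda_n$ satisfies $\delta_m(X)\ge c\Delta$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Steps 1 to 3 prove the following claim, and Steps 4 and 5 apply it.

\medskip\noindent\textbf{Claim.} \emph{Let $B\subset\R^p$ be a closed box with sides $L_1,\dots,L_p$, and let $\mu$ be a probability measure on $B$. Let $F$ map $B$ to a Euclidean space, with $|F(y)-F(y')|^2\le|y-y'|$, and let $\eta_\ell=2^{-\ell}\eta_0>0$. Then there are numbers $\rho_\ell\ge0$ with $\sum_{\ell\ge0}\rho_\ell\le4$, and subspaces $V_\ell$, such that}
\[
\dim V_\ell\le C^p\prod_{j\le p}\Big(1+\frac{L_j\sqrt p}{\eta_\ell}\Big),\qquad
\int\dist(F,V_\ell)^2d\mu\le C\eta_\ell\Big(\rho_\ell+\frac1{\sqrt p}\Big).
\]

\noindent\emph{Step 1: smoothing $\mu$ at a summable cost.}
Let $dy$ be the uniform probability measure on $B$. For $\ell\ge-1$, let $G_\ell$ be the infimum of the convex functional
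\[
J(u)=\int u\,d\mu+\frac1p\int u^{-p}\,dy
\]
over non-negative $(1/\eta_\ell)$-Lipschitz functions $u$ on $B$. We have $0\le G_\ell\le J(1)\le2$. By the Arzel\`a--Ascoli theorem and Fatou's lemma there is a minimizer $u_\ell$. It is strictly positive, because a zero of a Lipschitz function $u$ makes $\int u^{-p}dy$ diverge.

Put $d\nu_\ell=u_\ell^{-p-1}dy$ and $\rho_\ell=\int u_\ell\,d(\nu_\ell-\mu)$. If $v$ is any $(1/\eta_\ell)$-Lipschitz function, then $u_\ell+t(v-u_\ell)$ is a competitor for small $t>0$. Differentiating $J$ at $t=0$ gives $\int v\,d(\mu-\nu_\ell)\ge-\rho_\ell$. The same holds for $-v$, so
\begin{equation}\label{transport}
\Big|\int v\,d(\mu-\nu_\ell)\Big|\le\rho_\ell .
\end{equation}
Taking $v$ to be a large constant shows that $\nu_\ell$ is a probability measure. Convexity of $J$, and (\ref{transport}) with $v=2u_{\ell-1}$, give
\[
G_{\ell-1}\ge G_\ell+\int(u_{\ell-1}-u_\ell)\,d(\mu-\nu_\ell)\ge G_\ell+\rho_\ell/2 .
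\]
Therefore $\sum_{\ell\ge0}\rho_\ell\le4$. In the next two steps we fix $\ell$ and omit it.

\medskip\noindent\emph{Step 2: a Poincar\'e inequality for $\nu$.}
We use an adaptive partition, in the manner of Birman and Solomyak \cite{bs}. For $i\ge0$, cut each side of $B$ into equal parts of length at most $h_i=2^{-i}\eta/\sqrt p$, their number being the least possible power of two. The resulting partitions $\mathcal P_i$ of $B$ are nested, and
\[
|\mathcal P_0|\le2^p\prod_j(1+L_j\sqrt p/\eta),\qquad|\mathcal P_i|\le2^{ip}|\mathcal P_0| .
\]
On a cell of $\mathcal P_i$, the function $u$ varies by at most $2^{-i}$. Starting from $\mathcal P_0$, keep a cell of $\mathcal P_i$ if $u\ge2^{-i}$ throughout it, and subdivide it otherwise. This terminates, since $\min u>0$.

On a kept cell with $i\ge1$ we have $u<2^{2-i}$, because its parent was subdivided. Its $\nu$-measure is therefore at least
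$2^{(i-2)(p+1)}/|\mathcal P_i|\ge4^{-p-1}/|\mathcal P_0|$.
So at most $(1+4^{p+1})|\mathcal P_0|$ cells are kept.

Let $f=u^{-p-1}$. On a kept cell $R\in\mathcal P_i$,
\[
|\nabla\log\sqrt f|\le(p+1)2^i/(2\eta)\le\sqrt p/h_i .
\]
The cosine basis of $R$ is indexed by $a\in\{0,1,\dots\}^p$, and its Neumann eigenvalues are at least $\pi^2|a|^2/h_i^2$. At most $\binom{2p}{p}\le4^p$ indices have $|a|^2<p$. Suppose that $g\in H^1(B)$ and that $g\sqrt f$ is orthogonal on $R$ to these cosines. Then
\[
\frac{\pi\sqrt p}{h_i}\|g\|_{L^2(R,\nu)}\le\|\nabla(g\sqrt f)\|_{L^2(R,dy)}\le\|\nabla g\|_{L^2(R,\nu)}+\frac{\sqrt p}{h_i}\|g\|_{L^2(R,\nu)} .
\]
As $h_i/\sqrt p\le\eta/p$, summation over the kept cells shows that
$\int g^2d\nu\le(\eta/p)^2\int|\nabla g|^2d\nu$
on a subspace of $H^1(B)$ of codimension $k\le C^p|\mathcal P_0|$. By the max--min principle, the $(k+1)$-th eigenvalue of the form $\int|\nabla g|^2d\nu$ in $L^2(\nu)$ is at least $(p/\eta)^2$.

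\medskip\noindent\emph{Step 3: the subspace.}
Put $s=\eta/\sqrt p$. On a maximal $s$-separated subset of $B$, the map $F$ is $s^{-1/2}$-Lipschitz. Extend this restriction to an $s^{-1/2}$-Lipschitz map $\tilde F$. Then $|F-\tilde F|\le2\sqrt s$, and the derivative of $\tilde F$ has squared Frobenius norm at most $p/s$.

Expand $\tilde F$ in the eigenfunctions of Step 2, and let $V$ be the span of the first $k$ vector coefficients. Then $\int\dist(\tilde F,V)^2d\nu\le(\eta/p)^2p/s=s$. Thus $\phi=\dist(F,V)$ satisfies $\int\phi^2d\nu\le9s$.

To return to $\mu$, let $v(y)=\min_{y'}\big(\phi(y')^2+|y-y'|\big)$. This function is $1$-Lipschitz. It satisfies $\phi^2/2\le v\le\phi^2$, because $\phi(y)^2\le2\phi(y')^2+2|y-y'|$. So (\ref{transport}) yields $\int\phi^2d\mu\le18s+2\eta\rho$, which proves the claim.

\medskip\noindent\emph{Step 4: from boxes to data sets.}
Let $\delta=\delta_m(X)$, which is positive by (\ref{avg}). Choose a maximal family of data points whose retained parts are $\delta$-separated. On this family, (\ref{holder}) gives $|w-w'|^2\le3\delta|y-y'|$. Extend $y\mapsto w$ to a map $F$ on $\R^m$ obeying the same inequality. By maximality and (\ref{holder}), $|W-F(Y)|^2\le12\delta^2$.

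Fix an admissible $I$, and put $L=\max I$ and $p=\lfloor d_L\rfloor$. Then $|I|\le\sqrt{2p}$, and $p\le2d_\ell$ for $\ell\in I$. Also $\lambda_j<\sigma_L^2$ for $p<j\le m$, so these eigenvalues sum to at most $\eps_I^2$. If $\bar Y\in\R^p\subset\R^m$ consists of the first $p$ coordinates of $Y$, it follows that
\begin{equation}\label{approx}
\E|W-F(\bar Y)|^2\le24\delta^2+6\delta\eps_I .
\end{equation}

Define $T\ge0$ by $T^2=p^{-1}\sum_{j\le p}Y_j^2/\lambda_j$, so that $\E T^2=1$. Shell $0$ is the event $T\le1$, and shell $i\ge1$ is the event $2^{i-1}<T\le2^i$. Shell $i$ has probability at most $4^{1-i}$. A ball of radius $\sqrt p$ meets at most $C^p$ unit lattice cubes, since they lie in a ball of radius $2\sqrt p$. Hence shell $i$ splits into at most $C^p$ pieces, on each of which $\bar Y$ lies in a box with sides $2^i\sqrt{\lambda_j}$. On each piece, apply the claim to $F/\sqrt{3\delta}$ and the conditional law of $\bar Y$, with $\eta_\ell=2^{3i/2}\eps_\ell$.

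Call shell $i$ \emph{active} at level $\ell$ if $2^{i/2}\eps_\ell\le\sqrt{p\lambda_1}$. For $\ell\in I$, let $U_\ell$ be spanned by $F(0)$ and the subspaces $V_\ell$ of all pieces of all active shells. For an active shell, the factor $j=1$ gives
\[
\prod_{j\le p}\Big(1+\frac{2^{-i/2}\sqrt{p\lambda_j}}{\eps_\ell}\Big)
\le2^{1-i/2}\prod_{j\le p}\Big(1+\frac{\sqrt{p\lambda_j}}{\eps_\ell}\Big)\le2^{1-i/2}\,3^pN_\ell ,
\]
where we used $\sqrt p/\eps_\ell\le\sqrt2/\sigma_\ell$. Summing over $i$ and using (\ref{growth}), we get $\dim U_\ell\le C^pN_\ell<N_{\ell+q}$ for a universal integer $q$.

Now condition on shell $i$ and consider $\sum_{\ell\in I}\eps_\ell^{-1}\E\dist(F(\bar Y),U_\ell)^2$. By the claim, the levels at which the shell is active contribute at most
\[
C\delta\,2^{3i/2}(4+|I|/\sqrt p)\le C\delta\,2^{3i/2}.
\]
At the other levels we use $|F(\bar Y)-F(0)|^2\le3\delta\,2^i\sqrt{p\lambda_1}$. The sum of $1/\eps_\ell$ over those levels is at most $2^{1+i/2}/\sqrt{p\lambda_1}$, so they too contribute at most $C\delta\,2^{3i/2}$. The series $\sum_i4^{1-i}2^{3i/2}$ converges. Together with (\ref{ey}) and (\ref{approx}), this proves
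\begin{equation}\label{shifted}
\sum_{\ell\in I}\frac{\tau_{\ell+q}}{\eps_\ell}\le\sum_{\ell\in I}\frac{\E\dist(W,U_\ell)^2}{\eps_\ell}\le C\Big(\delta+\frac{\delta^2}{\eps_I}\Big).
\end{equation}

\noindent\emph{Step 5: removing the shift.}
The set $\{\ell-q:\ell\in I,\ \ell-q\ge\min I\}$ is empty or admissible, so (\ref{shifted}) bounds all but at most $q$ terms of $A_I$. A remaining term is bounded by (\ref{shifted}) for $\{\ell-q\}$ if $\ell\ge q$, and by (\ref{avg}) if $\ell<q$. Therefore $A_I\le C(\delta+\delta^2/\eps_I)$, and so $\min(A_I,\sqrt{A_I\eps_I})\le C\delta$.
\end{proof}

The claim has a geometric meaning. The discarded coordinates can vary without much shrinkage in two ways. They can oscillate smoothly as $y$ moves, which accounts for the term $1/\sqrt p$. They can also jump across empty gaps between clusters, which accounts for $\rho_\ell$. Oscillation is weak but available at every scale, whereas the gaps at different scales share one budget. The second theorem uses both mechanisms to the full.

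\begin{theorem}
For all $\lambda_1\ge\dots\ge\lambda_n>0$ and $1\le m<n$, there is a data set with exactly these eigenvalues and with $\delta_m(X)\le C\Delta$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
\emph{Step 1: two kinds of levels.}
Write $\delta=\Delta$, and let $L$ be the first level with $\eps_L<\delta$. By (\ref{Delta}), $A_I\le\max(\delta,\delta^2/\eps_I)$ for admissible $I$. Hence $\tau_L\le\delta^2$, and the numbers $\gamma_\ell=\tau_\ell/(\delta\eps_\ell)$ sum to at most $1$ over any admissible set of levels below $L$.

Block $b$ consists of the levels $\ell<L$ with $2^b\le d_\ell<2^{b+1}$. In each block, call \emph{clustered} the first two levels, the last level, and the $\lfloor2^{b/2}\rfloor$ levels with the largest $\gamma_\ell$ (all levels, if there are too few). The $\gamma_\ell$ of the clustered levels of a block sum to at most $4$. Call the other levels \emph{smooth}. A smooth level has $\gamma_\ell\le1/\lfloor2^{b/2}\rfloor\le3/\sqrt{d_\ell}$, and its block contains $\ell-2$, $\ell-1$ and $\ell+1$. With (\ref{growth}), this gives
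\begin{equation}\label{smooth}
\tau_\ell\le3\delta\sigma_\ell,\qquad\sigma_{\ell+1}\ge\sigma_\ell/3,\qquad N_\ell\ge2^{d_{\ell+1}}\qquad(\ell\text{ smooth}).
\end{equation}

The \emph{weights} of a level $\ell\le L$ are $\omega_k=\beta_{\max(k,\,2K_\ell-1)}$, $k\ge1$. Since the $\beta_k$ are non-increasing,
\begin{equation}\label{weights}
\sum_k\omega_k\le2\tau_\ell,\qquad K_\ell\,\omega_1\le\tau_\ell .
\end{equation}
Put $r_\ell=\sigma_\ell$ for smooth levels and $r_\ell=\eps_\ell$ for clustered levels. We shall construct a random point $Z$ of the box $B=\prod_{j\le m}[0,\sqrt{\lambda_j}]$, and vector-valued maps $F_\ell$ on $B$ for $\ell<L$, with two properties:
\begin{itemize}
\item[(a)] $|F_\ell(z)-F_\ell(z')|^2\le C\delta\min(r_\ell,|z-z'|^2/r_\ell)$ for all $z,z'\in B$;
\item[(b)] for $k\le2K_{\ell+1}$, the $k$-th eigenvalue of the covariance of $F_\ell(Z)$ is at least $c\,\omega_k$.
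\end{itemize}
With probability $1/2$ the point $Z$ is uniform on $B$, and otherwise it comes from the process of Step 4. If $\tau_\ell=0$, we take $F_\ell=0$.

\medskip\noindent\emph{Step 2: smooth levels.}
Let $p$ be the number of $j\le m$ with $\lambda_j\ge\sigma_{\ell+1}^2$. Then $1\le p\le d_{\ell+1}$, so $2^p\le K_\ell$. For integer vectors $a\in\mathbb Z^p$ with $1\le|a_j|\le\lceil\sqrt{\lambda_j}/\sigma_{\ell+1}\rceil$, put
\[
\theta_a(z)=2\pi\sum_{j\le p}a_jz_j/\sqrt{\lambda_j},\qquad\chi_a=\cos\theta_a+\sin\theta_a .
\]
Under the uniform law on $B$, the $\chi_a$ are orthonormal and have mean zero. Changes of sign divide the vectors $a$ into at least $K_{\ell+1}$ orbits, each of size $2^p$. Give every $a$ in the $i$-th orbit the weight $\omega_{(i-1)2^p+1}$, and let $F_\ell$ have the coordinates $\chi_a$ times the square root of the weight of $a$.

Property (b) holds under the uniform law. It therefore holds for $Z$, because the covariance of an equal mixture of two laws dominates half the covariance of either. The total weight is at most $2^p\omega_1+\sum_k\omega_k\le3\tau_\ell$. When $|\theta_a(z)-\theta_a(z')|^2$ is averaged over an orbit, the cross terms cancel, leaving at most $16\pi^2|z-z'|^2/\sigma_{\ell+1}^2$. Thus
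\[
|F_\ell(z)-F_\ell(z')|^2\le C\tau_\ell\min(1,|z-z'|^2/\sigma_{\ell+1}^2),
\]
and (\ref{smooth}) gives (a).

\medskip\noindent\emph{Step 3: a small-ball estimate.}
For a level $s$, an \emph{$s$-box} is an axis-parallel box with sides $l_j=\min(\sqrt{\lambda_j},\sigma_s)$. Its diameter is $\eps_s$. If $U$ is uniform on an $s$-box and $t\ge s$, then
\begin{equation}\label{ball}
\Pr(|U-z|\le\eps_t/8)\le N_s/N_t\quad\text{for every }z.
\end{equation}
To see this, let $M_j=\E\exp(-4(U_j-z_j)^2/\sigma_t^2)$ and $x_j=\lambda_j/\sigma_t^2$. If $x_j\ge1$, integration over the whole line gives $M_j\le(\sqrt\pi/2)\sigma_t/l_j\le e^{-1/10}\sigma_t/l_j$. If $x_j<1$, then $M_j$ is largest when $z_j$ is the midpoint of the side, so
\[
M_j\le\int_0^1e^{-x_jv^2}dv\le1-x_j/3+x_j^2/10\le e^{-x_j/10}.
\]
Hence $\prod_jM_j\le e^{-d_t/10}N_s/N_t$. Markov's inequality bounds the probability in (\ref{ball}) by $e^{d_t/16}\prod_jM_j$, as required.

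\medskip\noindent\emph{Step 4: clustered levels.}
For each level $t$, fix a maximal $(\eps_t/8)$-separated set $S_t\subset B$. In each block choose at most one clustered level, choosing $\ell$ with probability $\gamma_\ell/4$. Independently, choose a uniform residue class modulo $30$, and keep only the chosen levels in that class. Call them $\ell_1<\ell_2<\cdots$, and put
\[
t_i=\ell_i+24,\qquad s_1=0,\qquad s_{i+1}=t_i+6\le\ell_{i+1}.
\]
Start from $z_0=0$. Given $z_{i-1}$, take a uniform point of an $s_i$-box that contains $z_{i-1}$ and lies in $B$, and let $z_i$ be a point of $S_{t_i}$ nearest to it. Boxes are chosen and ties are broken by fixed rules. The output $Z$ is the last $z_i$.

We have $|z_{i+1}-z_i|\le\frac98\eps_{s_{i+1}}=\frac9{512}\eps_{t_i}$, and consecutive $t_i$ differ by at least $30$. So all points after $z_i$ are within $\eps_{t_i}/32$ of it. In particular, given the kept levels, $z_{i+1}$ determines $z_i$. The kept levels lie in distinct blocks, so $d_{\ell_1}+\dots+d_{\ell_i}\le3d_{\ell_i}$. By (\ref{ball}) and (\ref{growth}), each value of $z_i$ has conditional probability at most
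\[
\prod_{j\le i}\frac{N_{s_j}}{N_{t_j}}
=\frac1{N_{t_i}}\prod_{j<i}\frac{N_{t_j+6}}{N_{t_j}}
\le\frac{2^{18d_{\ell_i}}}{2^{23d_{\ell_i}}N_{\ell_i+1}}
\le\frac1{16K_{\ell_i+1}} .
\]

Now fix a clustered level $\ell$ with $\tau_\ell>0$, and put $t=\ell+24$. With probability $\gamma_\ell/240$, the process is used and $\ell$ is kept. Given this event, $Z$ is within $\eps_t/32$ of a point of $S_t$, and no such point has probability above $1/(16K_{\ell+1})$. We can therefore greedily choose disjoint sets $S^{k,+},S^{k,-}\subset S_t$, for $k\le2K_{\ell+1}$, each of conditional probability at least $\omega_k/(8\tau_\ell)$. Indeed, these demands total at most $1/2$ by (\ref{weights}), and the overshoots total at most $1/4$.

For $\zeta\in S^{k,\pm}$, let $v_\zeta$ be $\pm\sqrt{\delta\eps_\ell}$ times the $k$-th coordinate vector. For other $\zeta\in S_t$, let $v_\zeta=0$. Define
\[
F_\ell(z)=\sum_{\zeta\in S_t}v_\zeta\min\big(1,(2-32|z-\zeta|/\eps_t)_+\big).
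\]
At most one summand is non-zero at any point, and $\eps_t=2^{-24}\eps_\ell$, so (a) holds. For each $k$, the two values assigned to $S^{k,\pm}$ are each taken with probability at least $\omega_k/(1920\,\delta\eps_\ell)$. Hence the covariance of $F_\ell(Z)$ dominates $\mathrm{diag}(\omega_k)/960$, which gives (b).

\medskip\noindent\emph{Step 5: assembling the data set.}
Let $\xi=(\pm\sqrt{\omega_k})_{k\le n-m}$, with independent fair signs and the weights of level $L$. Then $|\xi|^2\le2\delta^2$. Put
\[
W_0=(F_0(Z),\dots,F_{L-1}(Z),\xi).
\]
Both $\sigma_\ell$ and $\eps_\ell$ at least halve from one level to the next. Summing (a), we find that any two values of $(Z,W_0)$ satisfy
\begin{equation}\label{final}
|w_0-w_0'|^2\le C(\delta^2+\delta|z-z'|).
\end{equation}
Every $k\le n-m$ satisfies either $2K_\ell-1\le k\le2K_{\ell+1}$ for some $\ell<L$, or $k\ge2K_L-1$. At that level $\omega_k=\beta_k$. By (b) and interlacing, the $k$-th eigenvalue of the covariance of $W_0$ is at least $c\beta_k$.

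By the law of large numbers, some finite sample of $(Z,W_0)$ has the same property with $c/2$ in place of $c$. We pass to this sample. Center $W_0$, project it onto its first $n-m$ eigenvectors, and rescale the coordinates. This gives a vector $W$ with covariance exactly $\mathrm{diag}(\beta_k)$. The map used has norm at most $C$, so (\ref{final}) holds for $W$.

Since $0\le Z_j\le\sqrt{\lambda_j}$, there are $\kappa_j\ge0$ with $\E(Z_j+\kappa_j)^2=\lambda_j$. Replace each sample point $(z,w)$ by the $2^m$ points $(y,w)$ with $y_j=\pm(z_j+\kappa_j)$. The resulting data set has mean zero and covariance $\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Moreover $|y-y'|\ge|z-z'|$ for every pair. Now (\ref{final}) and (\ref{holder}) give $\delta_m(X)\le C\delta$.
\end{proof}

\section{Connections between the shape of the spectrum and the least shrinkage}

I now evaluate $\Delta$ for three families of spectra. In statements about the eigenvalues $j^{-1-\alpha}$, and in their proofs, constants may depend on $\alpha$.

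\begin{theorem}
\begin{itemize}
\item[(i)] If $\lambda_1=\dots=\lambda_m=1$ and the $r=n-m$ discarded eigenvalues are equal, then
$\delta_m^*\asymp\min\big(\sqrt{\err},\ \err\,r^{1/m}/\sqrt m\big)$.
\item[(ii)] If $\lambda_j=j^{-1-\alpha}$ with $\alpha>0$, $m\ge2$ and $n\ge2m$, then $\err\asymp m^{-\alpha}$ and
$\delta_m^*\asymp m^{-\alpha}(\log m)^{\alpha/2}$.
\item[(iii)] Let $\lambda_1=\dots=\lambda_m=1$, $L\ge1$ and $n-m=2^{Lm}-1$. For $0\le\ell<L$, let the $\beta_k$ with $2^{\ell m}\le k<2^{(\ell+1)m}$ be equal and have sum $2^{-L-\ell}$. Then
$\delta_m^*\asymp\err\min(L,\sqrt m)/\sqrt m$,
although no single level contributes more than $C\err/\sqrt m$ in (\ref{Delta}).
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof}]
In (i) and (iii) we have $d_\ell=m$, $\eps_\ell=2^{-\ell}\sqrt m$ and $N_\ell=2^{\ell m}$.

In (i), $\tau_\ell\le\err$, and $\tau_\ell=0$ once $N_\ell>r$. So $\Delta\le\sum_\ell\tau_\ell/\eps_\ell\le2\err r^{1/m}/\sqrt m$, and the other upper bound is (\ref{easy}). The last level with $N_\ell\le(r+1)/2$ has $\tau_\ell\ge\err/2$ and $2^\ell\ge r^{1/m}/4$. It gives the lower bound.

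In (iii), $\err\asymp2^{-L}$. The ratio $\tau_\ell/\eps_\ell$ lies between $2^{-L}/\sqrt m$ and $2^{1-L}/\sqrt m$ for $\ell<L$, and vanishes afterwards. Since $|I|\le\sqrt m$, the upper bound follows. For the lower bound, let $I$ consist of the first $\min(L,\lfloor\sqrt m\rfloor)$ levels, and note that $A_I\le2^{1-L}\le\eps_I$.

In (ii), first let $\sigma^2=x^{-1-\alpha}$ with $1\le x\le m$. Then $\eps^2\asymp x^{-\alpha}$ and
$1+\log N=1+\frac{1+\alpha}2\sum_{j\le x}\log(x/j)\asymp x$.
For smaller $\sigma$ we have $\eps=m^{-\alpha/2}(N_*/N)^{1/m}$, where $N_*$ is the value of $N$ at $x=m$. In both cases,
\[
c\min(m,1+\log N_\ell)^{\alpha/2}\le1/\eps_\ell\le C(1+\log N_\ell)^{\alpha/2}N_\ell^{1/m}.
\]
Also $\tau_\ell\le C\max(m,N_\ell)^{-\alpha}$. Since (\ref{easy}) settles bounded $m$, assume $1/m\le\alpha/2$.

Consider the upper bound $\Delta\le\sum_\ell\tau_\ell/\eps_\ell$. The levels with $N_\ell\le m$ contribute at most $Cm^{-\alpha}(\log m)^{\alpha/2}$, because $1/\eps_\ell$ doubles at each level. A level with $N_\ell>m$ contributes at most $Cm^{-\alpha}(\log m)^{\alpha/2}(m/N_\ell)^{\alpha/4}$, and $N_\ell$ at least doubles at each level. This proves the upper bound. The last level with $N_\ell\le m/2$ has $\tau_\ell\ge cm^{-\alpha}$ and $1/\eps_\ell=1/(2\eps_{\ell+1})\ge c(\log m)^{\alpha/2}$. Both $\tau_\ell/\eps_\ell$ and $\sqrt{\tau_\ell}$ are then at least $cm^{-\alpha}(\log m)^{\alpha/2}$.
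\end{proof}

Part (i) shows that, with $\err$ and the total variance held fixed, $\delta_m^*$ moves from one end of (\ref{easy}) to the other as $r$ grows. Once $r^{2/m}\ge m/\err$, the order $\sqrt\err$ supplied by \cite{ibr} cannot be improved for any data set with this spectrum.

Part (iii) shows why sets of levels are needed. A ball of radius $\sqrt m$ in $\R^m$ can be covered by $2^{\ell m}$ balls of radius of order $\eps_\ell$, and no smaller. An entropy-number estimate of the kind in \cite{kuhn,ck} therefore yields only the single-level terms, and these can fall short by a factor of order $\sqrt m$.

The construction in Theorem 2 depends on $m$, and one may ask whether a single data set can serve every $m$. It cannot.

\begin{theorem}
Let $\lambda_j=j^{-1-\alpha}$ with $\alpha>0$. Let $m\ge2$, $M=\lceil(3m^{2\alpha})^m\rceil+1$ and $n\ge3M$. Then every data set with these eigenvalues satisfies
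\[
\frac{\delta_m(X)}{\delta_m^*}\cdot\frac{\delta_M(X)}{\delta_M^*}\ \ge\ c\,\frac{m^{\alpha/2}}{(\log m)^{\alpha}} .
\]
\end{theorem}

\begin{proof}[\textbf{Proof}]
By the volumetric covering bound, the ball of radius $m^\alpha$ about the origin of $\R^m$ splits into at most $M-1$ cells of diameter at most $2m^{-\alpha}$. Take its complement as one more cell. Let $X'$ be a conditionally independent copy of $X$, given the cell that contains $Y$. Then
\[
\E|Y-Y'|\le2m^{-\alpha}+2m^{-\alpha}\E|Y|^2\le Cm^{-\alpha}.
\]
By (\ref{easy}), $\delta_m(X)\ge cm^{-\alpha}$, so $\E|X-X'|\le C\delta_m(X)$.

Let $\tilde W$ be the part discarded when $M$ components are retained. Factoring a difference of squares gives $|\tilde W-\tilde W'|^2\le2\delta_M(X)|X-X'|$. The conditional means of $\tilde W$ span at most $M$ dimensions, so (\ref{ey}) gives
\[
\E|\tilde W-\tilde W'|^2\ge2\sum_{j>2M}\lambda_j\ge cM^{-\alpha}.
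\]
Hence $\delta_m(X)\delta_M(X)\ge cM^{-\alpha}$. Since $\log M\le Cm\log m$, Theorem 3(ii) gives $\delta_m^*\delta_M^*\le CM^{-\alpha}m^{-\alpha/2}(\log m)^\alpha$. Dividing proves the theorem.
\end{proof}

\section{Conclusion}

This work determined how much shrinkage the eigenvalues force on the worst pair of points under truncated PCA. In summary: 1). The largest shrinkage is at least $c\Delta$, with $\Delta$ given by (\ref{Delta}). 2). For every spectrum, some finite data set has largest shrinkage at most $C\Delta$, so no lower bound in terms of the eigenvalues can be better by more than a constant factor. 3). The answer depends on the shape of the spectrum, and can require the contributions of about $\sqrt m$ scales to be added together. 4). Near-optimality for one number of retained components can rule it out for another. I have not optimized the constants or bounded the number of points in the construction, and the least shrinkage for a prescribed number of points is not determined here.

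\end{document}
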